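# Exact stepsize and delay conditions for asynchronous scenario decomposition of mixed-integer linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which stepsizes and delays guarantee that the multipliers of the asynchronous block-coordinate subgradient method of Aravena and Papavasiliou converge almost surely, for two-stage stochastic mixed-integer linear programs with bounded feasible sets and an attained dual optimum. Let $\gamma_k$ and $\Lambda_k$ be nonincreasing bounds on the nonsummable stepsize and on the sum of the stepsizes over a delay. For the smoothed dual, convergence to an optimal solution is guaranteed if and only if $\Lambda_k\to0$ and $\sum\gamma_k^2\Lambda_k^2<\infty$. With bounded delays this reads $\sum\gamma_k^4<\infty$, so stepsizes of order $k^{-q}$ work for $1/4<q\le1$, where the earlier guarantee required $q>1/2$. In the same setting, for $0<q<1$, the distance to the optimal set is almost surely $O(k^{-q})$. Without smoothing, the exact condition is $\Lambda_k\to0$ and $\sum\gamma_k^2<\infty$. For general convex components with bounded subgradients, we prove convergence under hypotheses weaker than the original ones.

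**Keywords** Asynchronous algorithm · Stochastic programming · Subgradient method · Almost sure convergence

**Mathematics Subject Classification** 90C15 · 90C25 · 68W15 · 62L20

## 1 Motivation

Scheduling problems under uncertainty, such as stochastic unit commitment, are often written as two-stage stochastic programs

$$\max_{u,v,w}\ \sum_{j=1}^N(c_j^Tv_j+d_j^Tw_j)\quad\text{s.t.}\quad u\in\mathcal U,\quad (v_j,w_j)\in\mathcal D_j,\quad v_j=u,\quad j=1,\dots,N. \tag{1}$$

Relaxing the constraints $v_j=u$ leaves one subproblem per scenario. The solution times of these subproblems can be very unequal. Aravena and Papavasiliou [1] therefore update the multipliers of one random scenario at a time, using the subgradients that happen to be available.

Their main result [1, Thm. 1] states that the multipliers converge almost surely to an optimal solution. It assumes a smoothed coupling term, bounded subgradients, bounded delays, and stepsizes of order $k^{-q}$ with $1/2<q\le1$. Our aim is to replace these sufficient conditions by exact ones, for the same algorithm and the mixed-integer linear problems for which it was designed.

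### 1.1 Relevant literature

Convergence of subgradient iterates to a single minimizer is classically proved with square-summable stepsizes, as in Ermoliev [2] and Alber et al. [3]. Nedić et al. [4] treat delayed subgradients by charging each iteration an error equal to the stepsize times the distance travelled during the delay. This argument, which is also that of [1], leads in our notation to the condition $\sum\gamma_k\Lambda_k<\infty$.

Later asynchronous analyses retain square summability. Zhou et al. [5] allow polynomially growing delays for smooth objectives, with stepsizes of order $1/k$ or smaller. Lin et al. [6] study block subgradient methods for dual decomposition and show that bounded iterates approach a compact optimal set. Iutzeler et al. [7] develop asynchronous level bundle methods, which use a master problem.

Benaïm [8] and Nguyen et al. [9] weaken square summability in stochastic approximation by using higher moments of the noise. Such hypotheses cannot by themselves give convergence to a point in our setting: in Sect. 4 the noise is bounded and the iterates can approach the optimal set without converging. For nonconvex semialgebraic functions, Lai and Song [10] and Chzhen and Schechtman [11] prove convergence of bounded subgradient sequences with stepsizes of order $1/k$.

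### 1.2 Contributions

Our main result is a necessary and sufficient condition for convergence on mixed-integer linear instances, with and without smoothing (Theorems 2 and 3). For smoothed instances and slowly varying bounds, we also find the exact order of the distance to the optimal set (Proposition 2). For general convex components we prove a theorem that contains [1, Thm. 1] (Theorem 1). We do not assume that the iterates or the optimal set are bounded.

The table gives the outcome for bounded subgradients, an attained optimum, stepsizes of order $k^{-q}$ with $0<q\le1$, and delays $O(k^a)$ with $0\le a<1$. The result of [1] covers $a=0$ and $q>1/2$, with smoothing.

| Problem class | Almost sure convergence to an optimal point |
|---|---|
| Mixed-integer linear, smoothed | guaranteed iff $a<q$ and $4q-2a>1$ |
| Mixed-integer linear, not smoothed | guaranteed iff $a<q$ and $q>1/2$ |
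| Piecewise smooth components, smooth coupling, product of polyhedra | guaranteed iff $3q-2a>1$ |
| General convex | guaranteed if $2q-a>1$, can fail if $2q-a<1$ |

To our knowledge the first three rows are new. Sufficiency in the last row also follows from the argument of [1,4].

Several tools have antecedents. Lemma 1 draws on facial reduction [12] and the $\mathcal{VU}$ decomposition [13]. Lemma 2 is a Lyapunov form, with delays, of the perceptron cycling theorem of Block and Levin [14], and it is related to the invariant convex sets of Adler et al. [15]. Proposition 2 uses an exponential drift argument in the manner of Hajek [16].

### 1.3 Notation and paper organization

Norms are Euclidean, $t_+=\max\{t,0\}$, $P_S$ is the projection onto $S$, and $N_X(x)$ is the normal cone. The map $\Pi_j$ keeps block $j$ of a vector and sets the other blocks to zero. A function on $\mathbb R^m$ is piecewise linear-quadratic (PLQ) if it is a polynomial of degree at most two on each of finitely many polyhedra covering $\mathbb R^m$. These polyhedra may be taken full-dimensional.

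Section 2 introduces the dual problem. Section 3 gives the convergence results and Sect. 4 shows that their conditions are needed. Section 5 concludes. Proofs are in Appendix A.

## 2 Scenario decomposition and the dual problem

For a smoothing parameter $\mu\ge0$ and $u_0\in\mathcal U$, the dual function of (1) has the components

$$f_0(x)=\max_{u\in\mathcal U}\Big(-\sum_{j=1}^Nx_j^Tu-\frac\mu2\|u-u_0\|^2\Big),\qquad f_j(x)=\max_{(v,w)\in\mathcal D_j}\big((c_j+x_j)^Tv+d_j^Tw\big).$$

We speak of a *mixed-integer linear dual* when $\mathcal U$ is a polytope, each $\mathcal D_j$ is a bounded mixed-integer polyhedral set, and $x$ is unconstrained. Then all subgradients are bounded and $f_1,\dots,f_N$ are polyhedral. If $\mu=0$, then $f_0$ is polyhedral too. If $\mu>0$, it has a Lipschitz gradient [17, Thm. 1] and it is PLQ, because conjugates of convex PLQ functions are PLQ [18, Thm. 11.14].

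As in [1], we study the more general problem

$$\min_{x\in X}\ f(x)=f_0(x)+\sum_{j=1}^Nf_j(x).$$

Here $X\subseteq\mathbb R^m$ is closed and convex, all components are finite and convex, and $f_j$ depends only on block $x_j$ for $j\ge1$. **We assume throughout that the optimal set $X^*$ is nonempty**, and we write $f^*$ for the optimal value.

**Definition 1** (*Piecewise smoothness*) A finite convex function $\varphi$ is piecewise smooth at $z$ if $\partial\varphi(z)$ is a polytope and $\varphi(z+w)\le\varphi(z)+\varphi'(z;w)+O(\|w\|^2)$ as $w\to0$.

This holds for a maximum of finitely many convex functions, each of which is PLQ or has a Lipschitz gradient. It therefore covers mixed-integer subproblems with concave quadratic objectives.

## 3 Convergence of the asynchronous block-coordinate subgradient method

### 3.1 Method and assumptions

Starting from $x^0\in X$, update rule (11) of [1] is

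$$x^{k+1}=P_X\big[x^k-\lambda_k(\Pi_{J_k}g_0^k+g_{J_k}^k)\big],\qquad g_j^k\in\partial f_j(y_j^k),\quad y_j^k=x^{k-\tau_j(k)},\quad j=0,\dots,N.$$

The block $J_k$ is uniform on $\{1,\dots,N\}$ and independent of the history $\mathcal F_k$. The stepsize $\lambda_k$, the delays $\tau_j(k)\in\{0,\dots,k\}$ and the subgradients $g_j^k$ are $\mathcal F_k$-measurable. They may thus depend on the whole past, but they are fixed before $J_k$ is drawn. We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

**Assumption 1** (*Bounded subgradients*) For some $G>0$, every $f_j$ is $G$-Lipschitz on $X$ and $\|g_j^k\|\le G$.

**Assumption 2** (*Stepsize and staleness bounds*) There are deterministic nonincreasing sequences $\gamma_k\le\Lambda_k$ such that

$$0<\lambda_k\le\gamma_k,\qquad \sum_k\lambda_k=\infty,\qquad \sum_{i=k-\tau_j(k)}^{k}\lambda_i\le\Lambda_k\quad(j=0,\dots,N).$$

Delays bounded by $L$ allow $\Lambda_k=(L+1)\gamma_{(k-L)_+}$. Put $r_k=2G\Lambda_k$. The points $x^k$, $x^{k+1}$ and $y_j^k$ lie within $r_k$ of one another, and

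$$x^{k+1}=x^k-\lambda_k(\Pi_{J_k}g_0^k+g_{J_k}^k+n),\qquad n\in N_X(x^{k+1}),\quad\|n\|\le2G. \tag{2}$$

The next two assumptions apply only where stated. Both hold for mixed-integer linear duals with $\mu>0$.

**Assumption 3** (*Smooth coupling*) $X=X_1\times\dots\times X_N$, and $f_0$ has an $L_0$-Lipschitz gradient on $\mathbb R^m$, where $L_0>0$.

**Assumption 4** (*Polyhedral structure*) $X$ and $f_1,\dots,f_N$ are polyhedral, and $f_0$ is PLQ.

### 3.2 General convex components

The usual analysis follows the distance to an optimal point and loses $\lambda_k\Lambda_k$ at each iteration. Our first lemma replaces the point by a small convex set, for which the loss has smaller order.

**Lemma 1** *Let $z$ minimize $\varphi_1+\dots+\varphi_\ell$, where the $\varphi_i$ are finite convex functions on a Euclidean space. For all small $r>0$ there are compact convex sets $C(r)$ and numbers $R(r)\ge r$ and $\varepsilon(r)\ge0$ with the following properties.*

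1. *$C(r)$ lies within distance $R(r)$ of $z$, and $r\mapsto C(r)$ has finite variation in the Hausdorff metric.*
2. *If $g_i\in\partial\varphi_i(y_i)$ and $\|y_i-x\|\le r$ for all $i$, then $\langle\sum_ig_i,\,x-P_{C(r)}x\rangle\ge-\varepsilon(r)$.*
3. *$\varepsilon(r)+R(r)^2=o(r)$. If the $\varphi_i$ are piecewise smooth at $z$, this sum is $O(r^2)$. If they are polyhedral, then also $\varepsilon(r)=0$.*

Under Assumption 3, fix $z^\circ\in X^*$, let $p=\nabla f_0(z^\circ)$, and enlarge $G$ so that $\|p\|\le G$. Define

$$F_0(x)=f_0(x)-f_0(z^\circ)-\langle p,x-z^\circ\rangle,\qquad F_j(x)=f_j(x)-f_j(z^\circ)+\langle\Pi_jp,x-z^\circ\rangle .$$

Convexity gives $F_0\ge0$ on $\mathbb R^m$. The optimality condition at $z^\circ$ separates over the blocks and gives $F_j\ge0$ on $X$. Since $f-f^*=\sum_{j=0}^NF_j$, all the $F_j$, and hence $\nabla F_0$, vanish on $X^*$. We write $e^k=\nabla F_0(y_0^k)$.

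**Definition 2** (*Test function*) Let $z\in X^*$, $0<r\le R$ and $\varepsilon\ge0$. A convex function $W:\mathbb R^m\to[0,\infty)$ is a $(z,r,R,\varepsilon)$-test function if at each $x\in X$ it has a subgradient $\nu$ such that

- $\|\nu-(x-z)\|\le R$;
- $\langle h+n,\nu\rangle\ge-\varepsilon$ whenever $j\ge1$, $h\in\partial F_j(y)$ with $y\in X$ and $\|y-x\|\le r$, and $n=\Pi_jn\in N_X(x)$ with $\|n\|\le2G$.

**Proposition 1** *Let Assumptions 1–3 hold and let $W$ be a $(z,r,R,\varepsilon)$-test function with $r\ge r_k$. Put $S_j=\langle\Pi_je^k,x^k-z\rangle-2R\|e^k\|$. If $J_k=j$, then*

$$W(x^{k+1})\le W(x^k)-\lambda_k\big[S_j+(F_j(x^k)-8GR)_+-\varepsilon\big]. \tag{3}$$

*Moreover,*

$$\sum_{j=1}^NS_j\ge F_0(x^k)+\frac{\|e^k\|^2}{4L_0}-5N^2L_0R^2. \tag{4}$$

These estimates lead to our general convergence result.

**Theorem 1** *Let Assumptions 1 and 2 hold with $\Lambda_k\to0$. There is a function $\omega\ge0$, depending only on the problem and on $G$, with $\omega(r)=o(r)$ as $r\downarrow0$, such that $x^k$ converges almost surely to a point of $X^*$ in each of these cases:*

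*(a) $\sum\gamma_k^2<\infty$ and $\sum\gamma_k\,\omega(\Lambda_k)<\infty$;*

*(b) Assumption 3 holds and $\sum\gamma_k\,\omega(\Lambda_k)<\infty$.*

*If $X$ is a polyhedron and all components are piecewise smooth at each point of $X^*$, one can take $\omega(r)=r^2$. If $X$ and all components are polyhedral, one can take $\omega=0$ in (a).*

The assumptions of [1] imply $\sum\gamma_k\Lambda_k<\infty$, so part (a) contains [1, Thm. 1]. It needs no smoothing. The obstruction in [1, Prop. 4] concerns different subgradients of $f_0$ in different blocks, and it disappears when $g_0^k$ is chosen before $J_k$.

Square summability cannot be dropped for an arbitrary $X$. For $X=\{x_1+x_2=0\}$, $f_0=0$ and $f_j(x)=x_j$, the sequence $x_1^k$ is a random walk with steps $\pm\lambda_k/2$.

### 3.3 Mixed-integer linear subproblems

Under Assumption 4, one family of test functions serves all optimal points, with no error.

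**Lemma 2** *Let Assumptions 3 and 4 hold. There are $\kappa\ge1$ and functions $W_r$, nondecreasing in $r>0$, such that*

$$\tfrac12\|w\|^2\le W_r(w)\le\tfrac12\|w\|^2+\tfrac12\kappa^2r^2$$

*and $W_r(\cdot-z)$ is a $(z,r,\kappa r,0)$-test function for every $z\in X^*$.*

This uniformity controls the distance to $X^*$, even when the iterates do not converge.

**Proposition 2** *Let Assumptions 1–4 hold with $\Lambda_k\to0$ and $\gamma_k\log k\to0$. Then $\operatorname{dist}(x^k,X^*)\to0$ almost surely. Suppose also that $\lambda_k\ge\check G\gamma_k$ for a constant $\check G>0$ and that $\Lambda_k/\Lambda_{k+1}=1+o(\gamma_k)$. Then, for a constant $K$ depending only on the problem and on $G$,*

$$\limsup_{k\to\infty}\ \operatorname{dist}(x^k,X^*)/\Lambda_k\le K\quad\text{almost surely.}$$

For bounded delays and stepsizes of order $k^{-q}$, $0<q<1$, the distance is thus $O(k^{-q})$. It remains to control the motion parallel to $X^*$.

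**Lemma 3** *Let Assumptions 3 and 4 hold, let $z\in\operatorname{ri}X^*$, and let $P$ be the projection onto $T=\operatorname{span}(X^*-z)$. There is $\rho>0$ such that*

$$\langle Pv,x-z\rangle\ge\rho\|Pv\|$$

*whenever $x\in X$, $\operatorname{dist}(x,X^*)\le\rho$, and $v$ belongs to $N_X(x)$ or to $\partial F_j(x)$ for some $j\ge0$.*

By Lemma 3, the only source of outward motion along $X^*$ is the sampling noise in $\lambda_k\Pi_{J_k}e^k$. Its accumulated variance is controlled by $\sum\gamma_k^2\Lambda_k^2$, which gives our main sufficient condition.

**Theorem 2** *Let Assumptions 1–4 hold. If $\Lambda_k\to0$ and $\sum\gamma_k^2\Lambda_k^2<\infty$, then $x^k$ converges almost surely to a point of $X^*$. For bounded delays it suffices that $\sum\gamma_k^4<\infty$.*

## 4 Necessity of the stepsize and delay conditions

For mixed-integer linear duals, the conditions of Sect. 3 are exact.

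**Theorem 3** *Let $0<\gamma_k\le\Lambda_k$ be nonincreasing sequences with $\sum\gamma_k=\infty$. Almost sure convergence of $x^k$ to a point of $X^*$, for every run satisfying Assumption 2, holds*

*(a) on all mixed-integer linear duals with $\mu>0$ if and only if $\Lambda_k\to0$ and $\sum\gamma_k^2\Lambda_k^2<\infty$;*

*(b) on all mixed-integer linear duals with $\mu=0$ if and only if $\Lambda_k\to0$ and $\sum\gamma_k^2<\infty$.*

*When a condition fails, one fixed program with three scenarios has a run for which such convergence has probability zero.*

The same program shows that the order $\Lambda_k$ in Proposition 2 cannot be improved. Outside the polyhedral class, delays can also create a systematic drift.

**Proposition 3** *For each $\beta\in(0,1]$ there is a Lipschitz problem satisfying Assumption 3 with the following property. If $0\le a<q\le1$ and $q+(1+\beta)(q-a)\le1$, then some run with $\lambda_k=(k+1)^{-q}$ and delays $O(k^a)$ does not converge. For $\beta=1$, the set $X$ is a polyhedron and the components are piecewise smooth on $X^*$.*

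The table in Sect. 1.2 now follows. For sufficiency, apply Theorems 1 and 2 with $\Lambda_k$ a multiple of $(k+1)^{a-q}$. For the failures in the first two rows, and for $a\ge q$ in every row, apply Theorem 3 with $\gamma_k=(k+1)^{-q}$ and $\Lambda_k=(k+1)^{\min(a,q)-q}$. The run constructed there has $\lambda_k=\gamma_k$, so its delays are at most $\Lambda_k/\gamma_k\le(k+1)^a$. The remaining failures follow from Proposition 3, with $\beta=1$ in the third row and $\beta$ small in the fourth.

## 5 Conclusions

On smoothed mixed-integer linear duals with bounded delays, the method requires summable fourth powers of the stepsize bounds. Without smoothing it still converges, to the exact dual optimum, but it requires summable squares. In both cases, stepsizes of order $k^{-q}$ with $1/2<q\le1$ tolerate every deterministic delay bound of order $o(k^q)$.

The results are asymptotic, they assume exact subgradients, and their constants depend on the instance. We have not decided the boundary case $2q-a=1$ for general convex components under Assumption 3.

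## Appendix A: Proofs

We use two standard facts.

**(RS)** (Robbins and Siegmund [19]) Let $U_k,A_k,B_k\ge0$ be adapted and integrable, and let $\beta_k\ge0$ be deterministic and summable. Consider the event on which $\sum B_k<\infty$ and $\mathbb E_kU_{k+1}\le(1+\beta_k)U_k-A_k+B_k$ for all large $k$. Almost surely on this event, $U_k$ converges and $\sum A_k<\infty$. This form follows from the usual one on replacing $B_k$ by $(\mathbb E_kU_{k+1}-(1+\beta_k)U_k+A_k)_+$.

**(F)** Let $Z\subseteq X^*$ be finite with $\operatorname{aff}Z=\operatorname{aff}X^*$. If $\|x^k-z\|$ converges for each $z\in Z$ and $x^k$ has a cluster point $\bar x\in X^*$, then $x^k\to\bar x$. Indeed, for any cluster point $\tilde x$, the affine function $z\mapsto\|\tilde x-z\|^2-\|\bar x-z\|^2$ vanishes on $Z$, and hence at $\bar x$.

**Proof of Lemma 1** Take $z=0$. Choose $a_i\in\partial\varphi_i(0)$ with zero sum and subtract $\varphi_i(0)+\langle a_i,\cdot\rangle$ from $\varphi_i$. This leaves $\sum g_i$ unchanged and makes $\varphi_i\ge0=\varphi_i(0)$.

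Let $K_i=\partial\varphi_i(0)$ and $K=\operatorname{conv}\bigcup_iK_i$. Let $\Phi$ be the face of $K$ with $0$ in its relative interior, and let $V=\operatorname{span}\Phi$, so that $\Phi=K\cap V$. Put $\Phi_i=K_i\cap V$ and let $\sigma_i$ be its support function. Since $\Phi$ is a face, $\Phi=\operatorname{conv}\bigcup_i\Phi_i$. Hence there are $b,c>0$ such that each $\sigma_i$ is $b$-Lipschitz and

$$0\le\sigma_i\le\varphi_i,\qquad\sigma_i(w)=\sigma_i(P_Vw),\qquad\sum_i\sigma_i(w)\ge c\|P_Vw\|.$$

*Step 1: the sets.* Put $M=2\ell b/c$ and $\rho=(M+1)r$. For $s\in V^\perp$ define

$$C=s+\{\pi\in V:\|\pi\|\le Mr\},\qquad\delta(s,\rho)=\max_i\max_{\|w\|\le\rho}\big[\varphi_i(s+w)-\sigma_i(w)\big]\ge0.$$

We have $P_Cx=s+\pi$, where $P_Vx=(1+t)\pi$ with $t\ge0$, and $\|\pi\|=Mr$ if $t>0$. Write $u_i=y_i-x$. The subgradient inequality and the convexity of $\theta\mapsto\sigma_i(\theta\pi+u_i)$ give

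$$\begin{aligned}\langle g_i,x-P_Cx\rangle&\ge\varphi_i(x+u_i)-\varphi_i(s+\pi+u_i)\\&\ge\sigma_i((1+t)\pi+u_i)-\sigma_i(\pi+u_i)-\delta(s,\rho)\\&\ge t\,[\sigma_i(\pi+u_i)-\sigma_i(u_i)]-\delta(s,\rho)\\&\ge t\,[\sigma_i(\pi)-2br]-\delta(s,\rho).\end{aligned}$$

Summing over $i$ and using $cM=2\ell b$ proves property 2 with $\varepsilon=\ell\,\delta(s,\rho)$. We take $R=\|s\|+\rho$. It remains to choose $s$.

*Step 2: a direction.* We claim that for every $\eta>0$ some $d\in V^\perp$ satisfies

$$\langle a,d\rangle+\operatorname{dist}(a,\Phi_i)\le\eta\qquad\text{for all }i\text{ and all }a\in K_i. \tag{5}$$

Let $S\subset V^\perp\times\mathbb R$ be the convex hull of the points $(P_{V^\perp}a,\operatorname{dist}(a,\Phi_i))$ with $a\in K_i$, $1\le i\le\ell$. It is compact and contains the origin. If $(0,t)\in S$, the corresponding convex combination of points $a$ lies in the face $\Phi$. Each point with positive weight then lies in its $\Phi_i$, so $t=0$. We can therefore strictly separate $S$ from the ray $\{0\}\times[\eta,\infty)$: for some $(d,\tau)$,

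$$\max_{(v,t)\in S}\big(\langle d,v\rangle+\tau t\big)<\inf_{t\ge\eta}\tau t.$$

The left side is nonnegative, so $\tau>0$. Dividing by $\tau$ gives (5).

If the $K_i$ are polytopes, we can achieve $\eta=0$. In that case some $d\in V^\perp$ has $\langle a,d\rangle<0$ on $K\setminus\Phi$. By convexity (5) need only hold at the vertices of the $K_i$, so a large multiple of $d$ works.

*Step 3: the shift.* By (5), for $\|w\|\le\rho$,

$$\varphi_i'(0;\rho d+w)=\max_{a\in K_i}\langle a,\rho d+w\rangle\le\eta\rho+\sigma_i(w).$$

A finite convex function satisfies $\varphi_i(y)\le\varphi_i'(0;y)+o(\|y\|)$, by Dini's theorem. Thus $\delta(\rho d,\rho)\le\eta\rho+o(\rho)$.

In the piecewise smooth case, take $\eta=0$ and $s=\rho d$. The remainder is then $O(\rho^2)$, and for polyhedral functions it is zero when $\rho$ is small.

In general, let $d_l$ satisfy (5) with $\eta=1/l$. Choose $\rho_l\downarrow0$ such that $\rho_l\|d_l\|\le2^{-l}$ and $\delta(\rho d_l,\rho)+\rho^2\|d_l\|^2\le2\rho/l$ for $\rho\le\rho_l$. Set $s=\rho d_l$ for $\rho\in(\rho_{l+1},\rho_l]$. This path has finite variation and gives property 3. ∎

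**Proof of Proposition 1** Write $e=e^k$ and $h=g_j^k+\Pi_jp\in\partial F_j(y_j^k)$, so that $\|h\|\le2G$. Since $X$ is a product, (2) becomes

$$x^{k+1}=x^k-\lambda_k(\Pi_je+h+n),\qquad n=\Pi_jn. \tag{6}$$

Let $\nu$ be the subgradient of Definition 2 at the *new* point $x^{k+1}$. Convexity gives

$$W(x^{k+1})\le W(x^k)-\lambda_k\langle\Pi_je+h+n,\nu\rangle.$$

The vector $\nu$ is within $R$ of $x^{k+1}-z$ and within $2R$ of both $x^k-z$ and $y_j^k-z$. Hence

$$\langle\Pi_je,\nu\rangle\ge S_j,\qquad\langle n,\nu\rangle\ge-2GR,\qquad\langle h,\nu\rangle\ge F_j(y_j^k)-4GR\ge F_j(x^k)-6GR.$$

Together with $\langle h+n,\nu\rangle\ge-\varepsilon$, this proves (3).

The standard inequalities for smooth convex functions [20, Thm. 2.1.5] give

$$\langle e,y_0^k-z\rangle\ge F_0(y_0^k)+\frac{\|e\|^2}{2L_0},\qquad\langle e,x^k-y_0^k\rangle\ge F_0(x^k)-F_0(y_0^k)-\frac{L_0R^2}2.$$

Adding them and using $2NR\|e\|\le\|e\|^2/(4L_0)+4N^2L_0R^2$ proves (4). ∎

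**Proof of Theorem 1** For a closed convex set $Y$, let $\chi_Y$ be $G'$ times the $\ell_1$-distance to $Y$, where $G'\ge2G$. This function is polyhedral if $Y$ is. At $x\in Y$ its subdifferential contains every normal of length at most $G'$. In particular, for $G'$ large, a given minimizer over $Y$ of a finite convex function $\varphi$ also minimizes $\varphi+\chi_Y$.

Fix a set $Z$ as in (F) and a point $z\in Z$. We consider only large $k$.

*Case (a).* Apply Lemma 1 to $f_0,\dots,f_N$ and $N$ copies of $\chi_X$. Write $R_k=R(r_k)$, $\varepsilon_k=\varepsilon(r_k)$, $W_k=\frac12\operatorname{dist}^2(\cdot,C(r_k))$ and $\nu=\nabla W_k(x^k)=x^k-P_{C(r_k)}x^k$. Let $n_j$ be the normal in (2) when $J_k=j$, and put $v=\sum_{j=0}^Ng_j^k+\sum_{j=1}^Nn_j$. Since $\nabla W_k$ is 1-Lipschitz,

$$\mathbb E_kW_k(x^{k+1})\le W_k(x^k)-\frac{\lambda_k}N\langle v,\nu\rangle+2G^2\lambda_k^2.$$

Lemma 1 gives $\langle v,\nu\rangle\ge-\varepsilon_k$. From $\|\nu-(x^k-z)\|\le R_k$ we also get $\langle g_j^k,\nu\rangle\ge f_j(x^k)-f_j(z)-3GR_k$ and $\langle n_j,\nu\rangle\ge-4GR_k$. Therefore

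$$\mathbb E_kW_k(x^{k+1})\le W_k(x^k)-\frac{\lambda_k}N\big(f(x^k)-f^*-8(N+1)GR_k\big)_++B_k, \tag{7}$$

with $B_k=\gamma_k\varepsilon_k+2G^2\gamma_k^2$.

*Case (b).* In each block $j$, apply Lemma 1 to $F_j$ and $\chi_{X_j}$ at $z_j$. Let $C(r)$ be the product of the resulting sets. Let $R_k$ and $\varepsilon_k$ be the sums of their radii and errors at $r_k$. Then $W_k=\frac12\operatorname{dist}^2(\cdot,C(r_k))$ is a $(z,r_k,R_k,\varepsilon_k)$-test function. Averaging (3) over $j$ and using (4) gives (7) with $B_k=\gamma_k(\varepsilon_k+5NL_0R_k^2)$.

*Conclusion.* Let $\omega(\Lambda)$ be the sum of $\varepsilon(2G\Lambda)+R(2G\Lambda)^2$ over the finitely many applications of Lemma 1. Then $\sum B_k<\infty$ in both cases. By property 3, the special choices of $\omega$ in the statement also give $\sum B_k<\infty$.

Let $\beta_k$ be the Hausdorff distance between $C(r_k)$ and $C(r_{k+1})$. It is summable because $r_k$ is monotone, and $W_{k+1}\le(1+\beta_k)(W_k+\beta_k)$. Apply (RS) to $W_k(x^k)$. Since $R_k\to0$ and $\sum\lambda_k=\infty$, almost surely $\|x^k-z\|$ converges and $\liminf f(x^k)=f^*$. Now (F) applies. ∎

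**Proof of Lemma 2** Write each $F_j$, $j\ge1$, as a maximum of finitely many affine functions $\alpha$, and describe $X$ by finitely many affine inequalities $\alpha\le0$. Let $\mathcal A$ be the set of gradients of all these functions. We record the following fact.

(∗) Every $\alpha$ is nonpositive on $X^*$. For $y\in X$, each element of $N_X(y)$ or of $\partial F_j(y)$, $j\ge1$, is a nonnegative combination of gradients of functions $\alpha$ with $\alpha(y)\ge0$.

Let $\mathcal E$ be the finite family of subspaces spanned by subsets of $\mathcal A$, including $\{0\}$, and put $Q_E=I-P_E$. Choose $\theta\in(0,1]$ such that $\|Q_Ea\|\ge\theta\|a\|$ for all $E\in\mathcal E$ and $a\in\mathcal A\setminus E$. Define

$$c_0=0,\qquad c_{i+1}=\big(c_i^2+(c_i+2)^2/\theta^2\big)^{1/2},\qquad\kappa=c_m,$$

$$W_r(w)=\tfrac12\max_{E\in\mathcal E}\big(\|Q_Ew\|^2+c_{\dim E}^2\,r^2\big).$$

This function is convex, is nondecreasing in $r$, and obeys the stated bounds.

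Let $w=x-z$, let $E$ attain the maximum, and put $i=\dim E$. Then $\nu=Q_Ew$ is a subgradient of $W_r$ at $w$. Comparison with the subspace $\{0\}$ gives $\|\nu-w\|\le c_ir\le\kappa r$.

By (∗), it remains to show that $\langle a,\nu\rangle\ge0$ if $a\in\mathcal A$ and $\langle a,y-z\rangle\ge0$ for some $y$ within $r$ of $x$. If $a\in E$, then $\langle a,\nu\rangle=0$. Otherwise, comparison with $E+\mathbb Ra$ gives

$$\frac{\langle a,\nu\rangle^2}{\|Q_Ea\|^2}\ge(c_{i+1}^2-c_i^2)r^2,\qquad\text{so}\qquad|\langle a,\nu\rangle|\ge(c_i+2)r\|a\|.$$

On the other hand, $\|\nu-(y-z)\|\le(c_i+1)r$ gives $\langle a,\nu\rangle\ge-(c_i+1)r\|a\|$. Hence $\langle a,\nu\rangle>0$. ∎

**Proof of Proposition 2** *Step 1: an error bound.* There is $\eta>0$ such that

$$\max\{\|\nabla F_0(x)\|,F_1(x),\dots,F_N(x)\}\ge\eta\min\{\operatorname{dist}(x,X^*),1\}\qquad(x\in X). \tag{8}$$

To see this, cover $X$ by finitely many polyhedra $Q\subseteq X$ on which $\nabla F_0$ is affine. The conditions $x\in Q$, $\nabla F_0(x)=0$ and $F_j(x)\le0$ for $j\ge1$ form a linear system whose solutions lie in $X^*$. If it is feasible, Hoffman's theorem [21] bounds the distance to its solutions by a multiple of the residual. If it is infeasible, the least residual over $Q$ in the maximum norm is the attained value of a linear program, and so it is positive.

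*Step 2: drift.* Let $\varrho_k\ge r_k$ be deterministic and nonincreasing. Put

$$D_k=\operatorname{dist}(x^k,X^*),\qquad V_k=\min_{z\in X^*}W_{\varrho_k}(x^k-z),\qquad Y_k=V_k/\varrho_k^2.$$

Then $D_k^2\le2V_k\le D_k^2+\kappa^2\varrho_k^2$. Apply Proposition 1 at a minimizing $z$. As $W_r$ is monotone in $r$,

$$V_{k+1}\le V_k-\lambda_k\Delta_{J_k},\qquad\Delta_j=S_j+\min\{(F_j(x^k)-8G\kappa\varrho_k)_+,\,V_k\}.$$

We have $\|x^k-z\|\le\sqrt{2V_k}$ and $\|e^k\|\le L_0(D_k+\varrho_k)$. Thus $|\Delta_j|\le B(V_k+\varrho_k^2)$ for a constant $B$.

Let $M\ge\kappa^2$, and suppose that $Y_k\ge M$ and $M\varrho_k^2\le1/2$. Then $v=\min\{V_k,1\}$ satisfies $M\varrho_k^2\le v\le\min\{D_k^2,1\}$. By (8), either $F_0(x^k)\ge\|\nabla F_0(x^k)\|^2/(2L_0)\ge\eta^2v/(2L_0)$, or $F_j(x^k)\ge\eta\sqrt v$ for some $j\ge1$. In the second case $F_j(x^k)-8G\kappa\varrho_k\ge\eta v/2$ if $M$ is large. The negative term in (4) is at most $5N^2L_0\kappa^2v/M$. We can therefore fix $M$ and $c>0$, depending only on the problem and on $G$, such that in this situation

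$$\frac1N\sum_j\Delta_j\ge c\min\{V_k,1\}. \tag{9}$$

*Step 3: return to a neighborhood.* Assume that, from some deterministic index on,

$$M\varrho_k^2\le1/2,\qquad\varrho_k^2/\varrho_{k+1}^2\le\exp(c\lambda_k/2). \tag{10}$$

When $Y_k\ge M$ and $V_k\le1$, we get $Y_{k+1}\le Y_k\exp(-\lambda_kb_{J_k})$ with $b_j=\Delta_j/V_k-c/2$. The $b_j$ are bounded by a constant and have average at least $c/2$. Using $\exp(-u)\le1-u+u^2$ for $|u|\le1$, we obtain a constant $\theta_0>0$ such that, in this region,

$$\mathbb E_kY_{k+1}^\theta\le(1-c\theta\lambda_k/4)\,Y_k^\theta\qquad\text{whenever }0<\theta\lambda_k\le\theta_0. \tag{11}$$

Consider the event that $Y_k\ge M$ for all large $k$. On it, (9) and (RS) give $V_k\to0$. Then (11) with $\theta=1$ and (RS) give $\sum\lambda_kY_k<\infty$, a contradiction. Hence $Y_k<M$ infinitely often, almost surely.

*Step 4: excursions.* For large $k$, the bound on $|\Delta_j|$ and (10) show that $Y_k<M$ implies $Y_{k+1}\le3M/2$.

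Suppose that $Y_n\in[M,3M/2]$ at a large index $n$, and stop the process when it leaves $[M,2M]$. In this interval $V_k\le1$. By (11) with $\theta=\theta_0/\gamma_n$, the stopped process $Y_k^\theta$ is a nonnegative supermartingale. The probability of leaving upward is thus at most $(3/4)^{\theta_0/\gamma_n}$. This is summable because $\gamma_n\log n\to0$. By the Borel–Cantelli lemma and Step 3, almost surely $Y_k\le2M$ for all large $k$, and so $D_k\le2\sqrt M\varrho_k$.

For any small $\delta>0$, the choice $\varrho_k=\max\{r_k,\delta\}$ satisfies (10). This gives $D_k\to0$. Under the additional hypotheses $\varrho_k=r_k$ satisfies (10), which gives $K=4G\sqrt M$. ∎

**Proof of Lemma 3** Put $w=(I-P)(x-z)$, so that $\|w\|\le\rho$. The vectors $v$ satisfying the claimed inequality form a convex cone. For $N_X(x)$ and for $\partial F_j(x)$ with $j\ge1$, it therefore suffices by (∗) to treat the gradient $a$ of a function $\alpha$ with $\alpha(x)\ge0$.

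If $\alpha(z)=0$, then $\alpha$ attains its maximum over $X^*$ at a relative interior point, so $Pa=0$. If $\alpha(z)<0$, then

$$\langle Pa,x-z\rangle=\alpha(x)-\alpha(z)-\langle a,w\rangle\ge|\alpha(z)|-\rho\|a\|.$$

This is at least $\rho\|a\|$ when $\rho$ is small. There are only finitely many $\alpha$.

Now consider $F_0$. It is PLQ, and it vanishes at $z$ together with its gradient. For small $\rho$ we thus have $F_0(z+y)=\Omega(y)$ when $\|y\|\le2\rho$, where $\Omega(y)=\lim_{t\downarrow0}F_0(z+ty)/t^2$. The function $\Omega$ is finite, convex, positively homogeneous of degree two, and zero on $T$. For $u\in T$ and $0<t<1$,

$$\Omega(y+u)\le(1-t)\,\Omega\big(y/(1-t)\big)+t\,\Omega(u/t)=\Omega(y)/(1-t).$$

Letting $t\downarrow0$, and then replacing $u$ by $-u$, shows that $\Omega$ is invariant under translations in $T$.

The convex function $u\mapsto F_0(z+w+u)$ on $T$ is therefore constant on the ball $\|u\|\le\rho$, so every point of that ball minimizes it. Its gradient at $P(x-z)$ is $P\nabla F_0(x)$. Hence $\langle P\nabla F_0(x),P(x-z)-u\rangle\ge0$ throughout the ball, which is the claim. ∎

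**Proof of Theorem 2** Since $\gamma_k$ is monotone and $\sum\gamma_k^4\le\sum\gamma_k^2\Lambda_k^2<\infty$, we have $\gamma_k=O(k^{-1/4})$. Proposition 2 gives $D_k=\operatorname{dist}(x^k,X^*)\to0$ almost surely.

Fix $z\in\operatorname{ri}X^*$ and put $U_k=\gamma_kW_{r_k}(x^k-z)$. Lemma 2, Proposition 1 and the monotonicity of $\gamma_k$ and $r_k$ give

$$\mathbb E_kU_{k+1}\le U_k-\frac{\gamma_k\lambda_k\|e^k\|^2}{4NL_0}+5NL_0\kappa^2\gamma_k^2r_k^2.$$

By (RS),

$$\sum_k\lambda_k^2\|e^k\|^2<\infty\quad\text{almost surely.} \tag{12}$$

Take $P$ and $\rho$ from Lemma 3 and let $H(x)=\frac12\|P(x-z)\|^2$. Suppose that $D_k+r_k\le\rho$, as is the case for all large $k$. Then the points $y_j^k$ and every possible $x^{k+1}$ lie within $\rho$ of $X^*$. In the notation of (6), Lemma 3 gives

$$\langle Ph,x^{k+1}-z\rangle\ge(\rho-r_k)\|Ph\|\ge0,\qquad\langle Pn,x^{k+1}-z\rangle\ge0,\qquad\langle Pe^k,x^k-z\rangle\ge(\rho-r_k)\|Pe^k\|\ge0.$$

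By convexity of $H$, the first two inequalities imply $H(x^{k+1})\le H(x^k-\lambda_k\Pi_{J_k}e^k)$. Expanding the square and using the third, we obtain

$$\mathbb E_kH(x^{k+1})\le H(x^k)+\tfrac12\lambda_k^2\|e^k\|^2.$$

By (12) and (RS), $H(x^k)$ converges almost surely. Since $\|(I-P)(x^k-z)\|\le D_k\to0$, so does $\|x^k-z\|$. The sequence is thus bounded and its cluster points lie in $X^*$. Apply (F) with $Z\subseteq\operatorname{ri}X^*$.

For delays bounded by $L$, take $\Lambda_k=(L+1)\gamma_{(k-L)_+}$. ∎

**Proof of Theorem 3** Sufficiency follows from Theorem 2 in (a), and from Theorem 1(a) with $\omega=0$ in (b). We prove necessity.

*Step 1: the program.* In (1) take $N=3$, $\mathcal U=[-1,1]$, $u_0=0$, and

$$\mathcal D_j=\{(v,w):v\in\{-1,0,1\},\ |v|\le w\le1\},\qquad c_j=0,\quad d_1=0,\quad d_2=d_3=-1.$$

Then $f_1=|x_1|$ and $f_j=(|x_j|-1)_+$ for $j=2,3$. Put $s=x_1+x_2+x_3$. For $\mu=0$ we have $f_0=|s|$. For $\mu=1$, each partial derivative of $f_0$ equals $P_{[-1,1]}s$. In both cases $X^*=\{(0,t,-t):|t|\le1\}$. We write $s_k$ for the value of $s$ at $x^k$ and $g_0^k=\zeta_k(1,1,1)$, and we treat the other $g_j^k$ as scalars.

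*Step 2: the run.* Take $\lambda_k=\gamma_k$. Let $k_0=0$, and let $k_{i+1}$ be the least $k>k_i$ with $\sum_{l=k_i}^k\gamma_l>\Lambda_k$. Call $[k_i,k_{i+1})$ epoch $i$, and let $\Gamma_i$ be the sum of its stepsizes. Since $\gamma_{k_{i+1}}\le\Gamma_i$,

$$\Lambda_{k_{i+1}}/2\le\Gamma_i\le\Lambda_{k_i}. \tag{13}$$

Throughout epoch $i$, use $g_1^k=\operatorname{sign}x_1^{k_i}$ if $\mu=1$, and $\zeta_k=\operatorname{sign}s_{k_i}$ if $\mu=0$, with $\operatorname{sign}0=1$. All other subgradients have no delay. Assumption 2 holds.

Suppose that convergence to a point of $X^*$ has positive probability. Exchanging the names of blocks 2 and 3 if needed, the event $\mathcal C$ that $x^k\to(0,t,-t)$ with $0\le t\le1$ has positive probability. On $\mathcal C$ we have $s_k\to0$, and $g_2^k\ge0\ge g_3^k$ for large $k$.

*Step 3: $\Lambda_k\to0$.* If $\mu=1$, put $j_i=1$. If $\mu=0$, put $j_i=2$ when $\zeta_{k_i}=1$ and $j_i=3$ otherwise. Let $B_i$ be the sum of the $\gamma_k$ over the iterations of epoch $i$ with $J_k=j_i$.

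The conditional law of $B_i$ given $\mathcal F_{k_i}$ is deterministic, its mean is $\Gamma_i/3$, and $B_i\le\Gamma_i$. The events $E_i=\{B_i\ge\Gamma_i/6\}$ are therefore independent, each with probability at least $1/5$. Infinitely many of them occur almost surely.

On $\mathcal C$, for large $i$, block $j_i$ moves in one direction by at least $B_i/2$ during epoch $i$. On $E_i$ this is at least $\Lambda_{k_{i+1}}/24$. Convergence thus forces $\Lambda_k\to0$.

*Step 4: motion along $X^*$.* Put $\xi_k=\mathbf 1_{\{J_k=2\}}-\mathbf 1_{\{J_k=3\}}$. The increment of $x_2^k-x_3^k$ is

$$-\gamma_k\zeta_k\xi_k-\gamma_k\xi_kg_{J_k}^k.$$

The first terms are bounded martingale increments with conditional variance $\frac23\gamma_k^2\zeta_k^2$. On $\mathcal C$ the second terms are eventually nonpositive, so the martingale is bounded below there.

A martingale with bounded increments almost surely either converges or is unbounded in both directions [22, Thm. 4.3.1]. Where it converges, its conditional variances have a finite sum [23, Sect. 12.13]. Hence, almost surely on $\mathcal C$,

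$$\sum_k\gamma_k^2\zeta_k^2<\infty,\qquad\sum_k\gamma_k|\xi_kg_{J_k}^k|<\infty. \tag{14}$$

For $\mu=0$ we have $\zeta_k^2=1$, which completes the proof of (b).

*Step 5: the case $\mu=1$.* Here (14) gives $\sum\gamma_k^2s_k^2<\infty$ on $\mathcal C$. Suppose that $\sum\gamma_k^2\Lambda_k^2=\infty$, and put $w_i=\gamma_{k_{i+2}}\Lambda_{k_{i+2}}^3$. By (13), $\sum_k\gamma_k^2\Lambda_k^2\le\sum_i\gamma_{k_i}\Lambda_{k_i}^3$, so $\sum w_i=\infty$. Also $w_i=O(\Gamma_i)$. The $w_i$ are bounded and the $E_i$ are independent, so $\sum w_i\mathbf 1_{E_i}=\infty$ almost surely.

Let $Q_i$ be the contribution of epoch $i$ to the second series in (14). On $\mathcal C$, the epochs with $Q_i>\Gamma_i/24$ have a finite total $\Gamma_i$, and hence a finite total $w_i$. Let $I$ be the set of epochs in which $E_i$ holds, $Q_i\le\Gamma_i/24$, and $|s_k|\le1/24$ throughout. Then $\sum_{i\in I}w_i=\infty$. For $i\in I$,

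$$|s_{k_{i+1}}-s_{k_i}|\ge B_i-\Gamma_i/24-Q_i\ge\Gamma_i/12.$$

Thus $|s_{k_l}|\ge\sigma:=\Lambda_{k_{i+2}}/48$ for $l=i$ or $l=i+1$.

Since $|s_{k+1}-s_k|\le2\gamma_k$, we have $|s_k|\ge\sigma/2$ for all $k\ge k_l$ with $\sum_{n=k_l}^{k-1}\gamma_n\le\sigma/4$. By (13) these iterations lie in epoch $l$, and their stepsizes sum to more than $\sigma/4$. Epoch $l$ therefore contributes at least

$$\gamma_{k_{i+2}}\sigma^3/16=w_i/(16\cdot48^3)$$

to $\sum\gamma_k^2s_k^2$. Each epoch is counted at most twice, so this series diverges. The contradiction proves (a). ∎

*Sharpness of Proposition 2.* Consider the same run with $\mu=1$, under all the hypotheses of that proposition. Then $s_k\to0$ and $\Lambda_{k_i}/\Lambda_{k_{i+1}}\to1$. As in Step 3, $x_1$ moves by at least $\Lambda_{k_{i+1}}/24$ in infinitely many epochs. Hence $\limsup\operatorname{dist}(x^k,X^*)/\Lambda_k\ge1/48$ almost surely.

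**Proof of Proposition 3** Take $N=1$, $f_0=0$, $X=\mathbb R\times[-1,1]$, and

$$f_1(u,t)=|u|+\max_{|v|\le1}\big[vu-|v|^{1+1/\beta}(2+t\operatorname{sign}v)\big].$$

This function is convex and Lipschitz, it is invariant under $(u,t)\mapsto(-u,-t)$, and $X^*=\{0\}\times[-1,1]$. For $\beta=1$ it equals $|u|+O(u^2)$ near $X^*$, so it is piecewise smooth there.

For $u\ne0$ in $X$, the derivative $\partial_uf_1$ has the sign of $u$ and absolute value in $[1,2]$. If also $|u|\le1$, then

$$-\partial_tf_1=\operatorname{sign}(u)\left(\frac{|u|}{(1+1/\beta)(2+t\operatorname{sign}u)}\right)^{1+\beta}.$$

Its absolute value lies between $c|u|^{1+\beta}$ and $|u|^{1+\beta}$, for some $c=c(\beta)>0$.

We show that, from any state, delays smaller than $L_k=\lceil A(k+1)^a\rceil$ can drive $t$ to at least $1/2$. Here $A\ge16$ is a large constant. At $u=0$ we use the subgradient $(-1,0)$.

Run without delays until a late iteration $k$ at which $u$ has just changed from positive to nonpositive. Such iterations exist because $\sum\lambda_k=\infty$. Write $\lambda=\lambda_k$ and $L=L_k$. Since $a<q\le1$ and $k$ is large, we have $L\lambda\le1/10$, and the stepsizes from $k-1$ to $k+5L$ lie in $[\lambda/2,2\lambda]$. In particular $-4\lambda\le u\le0$. Now perform the following cycle.

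1. Reuse the subgradient of iteration $k$ for $L$ iterations. Then $u$ rises into $[L\lambda/4,2L\lambda]$, and $t$ falls by at most $L\lambda(4\lambda)^{1+\beta}$.
2. Use undelayed subgradients until $u\le0$. This takes at most $4L$ iterations, and at least $L/16$ of them start with $u\ge L\lambda/8$. Thus $t$ rises by at least $c(L\lambda/32)(L\lambda/8)^{1+\beta}$.

If the cycle starts with $t<1/2$, the constraint $t\le1$ stays inactive, since $t$ moves by at most $5L\lambda\le1/2$. Projection onto $t\ge-1$ can only raise $t$. For large $A$, the net gain is therefore at least $c'(L\lambda)^{2+\beta}$ with $c'>0$. The cycle ends in a state from which it can be repeated.

The iterations $i$ of one cycle contribute at most $5(L\lambda)^{2+\beta}$ to the divergent series $\sum_i(i+1)^{-q-(1+\beta)(q-a)}$. Hence $t$ reaches $1/2$ after finitely many cycles. By symmetry it can then be driven to $-1/2$, and alternating the two procedures prevents convergence. ∎
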